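# A Short Proof of the Regret Bounds for Average-Reward Markov Decision Processes with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jain and Luo (2022) proved that an ergodic average-reward Markov Decision Process (MDP) with a cost constraint can be learned with $\tilde O(\sqrt T)$ regret and constant constraint violation. We give a short proof of this result, with smaller bounds, by using a different algorithm. The learner carries a point of the unit square that stands in for the reward bias and the cost bias, and it plans by deleting the grid points that fail a Bellman inequality. One telescoping sum then controls both regret and violation. The only probabilistic tool is the Hoeffding–Azuma inequality. The same argument gives both of their bounds for weakly communicating MDPs, in polynomial time and without strict feasibility.

## 1 Introduction

In a constrained MDP, or CMDP (Altman, 1999), a learner collects reward while keeping its average cost below a threshold $\tau$. When the transitions are unknown and there are no resets, the learner is judged after $T$ steps by its regret $R_T$ and its constraint violation $C_T$.

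The main theorem of Chen et al. (2022, Theorem 1) concerns ergodic CMDPs with $S$ states, $A$ actions, mixing time $t_{\rm mix}$, hitting time $t_{\rm hit}$, and a policy that meets the constraint with margin $\gamma$. It gives an algorithm that, with probability at least $1-16\delta$, ensures

$$
\begin{aligned}
R_T&=\tilde O\Big(\frac{t_{\rm mix}^2t_{\rm hit}}{\gamma}\big(\sqrt{S^3AT}+\sqrt{St_{\rm mix}t_{\rm hit}T}+S^2At_{\rm mix}t_{\rm hit}\big)+\frac{t_{\rm mix}t_{\rm hit}}{\gamma^2}\Big),\\
C_T&=\tilde O\Big(\frac{t_{\rm mix}^4t_{\rm hit}^2S^3A+t_{\rm mix}^5t_{\rm hit}^3S}{\gamma^2}+\frac{t_{\rm mix}^3t_{\rm hit}^2S^2A}{\gamma}\Big).
\end{aligned}\tag{1}
$$

The obstacle is that a bias function computed from estimated transitions may have a large span. Their proof gets around it with a bias estimator, mirror descent with an interval regret bound, a bonus built by extended value iteration, a stability analysis of the policies, and a drift bound for a dual variable.

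Our proof needs none of these ingredients. We obtain the following results.

- In Section 3, under the same assumptions, we prove $R_T=\tilde O(t_{\rm mix}S\sqrt{AT}/\gamma)$ and $C_T=\tilde O(t_{\rm mix}^2S^2A/\gamma)$ for a polynomial-time algorithm. These bounds imply (1). The analysis involves the bias functions of just one fixed policy, under the true transitions.
- In Section 4, a change of parameters gives the bounds of their Theorems 2 and 3 for weakly communicating CMDPs. Their algorithm for Theorem 3 is inefficient, while ours remains polynomial.

Chen et al. state each theorem as a guarantee for a particular algorithm. We prove these guarantees for our own algorithm, and do not reanalyze their policy optimization method.

**Related Work.** Singh et al. (2020) obtained $\tilde O(T^{2/3})$ bounds for ergodic CMDPs, and Provodin et al. (2024) bound the Bayesian regret in communicating ones. Besides Chen et al., two works are closest to ours.

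Agarwal et al. (2022) solve an optimistic program over occupancy measures for ergodic CMDPs. They state regret $\tilde O(T_MS\sqrt{AT}/\gamma)$ and zero violation for large $T$, where $T_M$ is the worst expected passage time between two states. Their analysis must control the bias under an estimated transition, average Bellman errors over stationary distributions, and account for mixing after every policy change. Our proof has no counterpart to these steps.

Yu, Bae and Lee (2026) gave the first efficient $\tilde O(\sqrt T)$ algorithm for weakly communicating CMDPs. They add the cumulative violation to the state, and combine a Huber potential, finite-horizon approximation, clipped value iteration, and the strong duality theorem of Yu, Baek and Lee (2026). They need a known margin $\gamma>0$, and their bounds scale with $S^2A\sqrt T$ and with the square of the span of the cost bias. We also enlarge the state, but by a different quantity, which makes those four tools unnecessary.

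Our planning device is borrowed from economics. Self-generating sets of promised continuation values are due to Abreu et al. (1990). Phelan and Townsend (1991) used lotteries over a grid of promises to obtain linear programs. In constrained reinforcement learning, Carrara et al. (2019) pass a budget from step to step, and McMahan (2024) plans with rounded value demands. Restricting optimism to a bounded span goes back to Bartlett and Tewari (2009) and Fruit et al. (2018). The pattern of optimism followed by telescoping is that of Jaksch et al. (2010). We tighten the threshold as Liu et al. (2021) and Chen et al. do. To our knowledge, the new step is to use promised *biases* for optimistic learning.

## 2 Preliminaries

A CMDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a reward $r$ and a cost $c$ in $[0,1]^{\mathcal S\times\mathcal A}$, a threshold $\tau\in[0,1]$, and transition distributions $P_{s,a}\in\Delta_{\mathcal S}$. Only $P$ is unknown. The initial state $s_1$ is arbitrary. At step $t=1,\dots,T$, the learner sees $s_t$, plays $a_t$, and moves to $s_{t+1}\sim P_{s_t,a_t}$.

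For a stationary policy $\pi$ and $d\in\{r,c\}$, let $J^{\pi,d}(s)$ be the expected long-run average of $d$ from state $s$. When it does not depend on $s$, we write $J^{\pi,d}$. In that case there is a *bias function* $v^{\pi,d}$ satisfying the Bellman equation (Puterman, 1994, Theorem 8.2.6)

$$
v^{\pi,d}(s)=\sum_a\pi(a|s)\big(d(s,a)-J^{\pi,d}+P_{s,a}v^{\pi,d}\big)\qquad\text{for all }s.\tag{2}
$$

As in Chen et al., the benchmark $\pi^\star$ is a stationary policy with state-independent averages that maximizes $J^{\pi,r}$ subject to $J^{\pi,c}\le\tau$. With $J^\star=J^{\pi^\star,r}$, define

$$
R_T=\sum_{t=1}^T\big(J^\star-r(s_t,a_t)\big),\qquad C_T=\sum_{t=1}^T\big(c(s_t,a_t)-\tau\big).
$$

**Notations.** We write $\mathrm{sp}(f)=\max_sf(s)-\min_sf(s)$ and $P_{s,a}f=\sum_{s'}P_{s,a}(s')f(s')$, the latter also for vector-valued $f$. The transition matrix of $\pi$ is $P^\pi$. Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate. We fix $\delta\in(0,1)$ and set $\iota=S+\ln(SAT/\delta)$. The notation $\tilde O$ hides logarithmic factors.

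## 3 Results for Ergodic MDPs

An MDP is ergodic if $P^\pi$ is irreducible and aperiodic for every stationary $\pi$. Each $\pi$ then has a unique stationary distribution $\mu_\pi$, which is positive, and $J^{\pi,d}=\sum_{s,a}\mu_\pi(s)\pi(a|s)d(s,a)$. The parameters in (1) are

$$
t_{\rm mix}=\max_\pi\min\Big\{t\ge1:\|(P^\pi)^t_{s,\cdot}-\mu_\pi\|_1\le\tfrac14\ \ \forall s\Big\},\qquad t_{\rm hit}=\max_{\pi,s}\frac1{\mu_\pi(s)}.
$$

Like Chen et al., we assume that an unknown policy $\pi^0$ has average cost $c^0<\tau$, and that $t_{\rm mix}$ and $\gamma=\tau-c^0$ are known. We do not use $t_{\rm hit}$.

The idea is as follows. After rescaling, the two bias functions of a good policy assign to each state a point of the unit square, and these points satisfy a Bellman inequality. Any policy with such an assignment has small regret and violation, because the inequality telescopes. Searching for the policy and the assignment together is a nonconvex problem, however. We therefore allow *several* points per state, and let the learner remember which one it is using. Solutions are now closed under union, so the largest one can be found by deletion.

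### 3.1 The Algorithm

The algorithm takes a threshold $\theta\in[0,1]$ and span bounds $B_r,B_c\ge1$. It runs in $K=\lceil T/H\rceil$ episodes of length $H=\lceil\sqrt{T/(SA)}\rceil$, of which the last may be shorter.

**Transition Estimates.** Let $N_k(s,a)$ count the visits to $(s,a)$ before episode $k$, and let $\bar P_{k,s,a}$ be the empirical distribution of the states that followed them. Define

$$
b_k(s,a)=\min\Big\{1,\sqrt{\iota/N_k(s,a)}\Big\}.
$$

If $N_k(s,a)=0$, take $\bar P_{k,s,a}$ uniform and $b_k(s,a)=1$.

**Promises.** Let $G=\{0,\frac1H,\frac2H,\dots,1\}$, and call the points of $G^2$ *promises*. For a target reward $J\in[0,1]$, define

$$
g_J(s,a)=\Big(\frac{r(s,a)-J}{B_r},\ \frac{\theta-c(s,a)}{B_c}\Big)\in[-1,1]^2.
$$

A *menu* $X$ assigns a set $X_s\subseteq G^2$ to each state. A *plan from $X$* consists of a distribution $p$ over actions and, for every action $a$ and next state $s'$, a distribution $w(\cdot|a,s')$ over $X_{s'}$. Write $\bar w_a(s')\in[0,1]^2$ for the mean of $w(\cdot|a,s')$. Given $k$ and $J$, the plan *keeps the promise $x$ at $s$* if

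$$
x\le\sum_ap(a)\Big(g_J(s,a)+\bar P_{k,s,a}\bar w_a+b_k(s,a)\Big)+\frac1H.\tag{3}
$$

A menu $X$ is *self-generating* if every $X_s$ is nonempty and every $x\in X_s$ is kept at $s$ by some plan from $X$.

> **Algorithm 1: Learning with Promises**
>
> For $k=1,\dots,K$:
>
> 1. Find the largest target $J_k\in G$ that has a self-generating menu, and such a menu $X$. If there is none, play arbitrarily in this episode.
> 2. At the first step $t$ of the episode, choose any $x_t\in X_{s_t}$.
> 3. At each step $t$ of the episode, take a plan $(p,w)$ from $X$ that keeps $x_t$ at $s_t$. Play $a_t\sim p$, observe $s_{t+1}$, and draw $y_t\sim w(\cdot|a_t,s_{t+1})$. Unless the episode ends, set $x_{t+1}=y_t$.

**Computing a Menu.** For each $J\in G$, start with $X_s=G^2$ for all $s$. While some $x\in X_s$ is kept at $s$ by no plan from $X$, delete it. If all the final sets are nonempty, the final menu is self-generating. Conversely, no point of a self-generating menu $X'$ is ever deleted, because every plan from $X'$ is a plan from $X$ as long as $X$ contains $X'$. So this procedure finds a self-generating menu whenever one exists.

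Each test is a linear program. Use the nonnegative variables $p(a)$ and $q(a,s',y)=p(a)w(y|a,s')$, subject to $\sum_ap(a)=1$ and $\sum_{y\in X_{s'}}q(a,s',y)=p(a)$ for all $a,s'$. Then (3) is linear, since $p(a)\bar w_a(s')=\sum_yq(a,s',y)\,y$.

With $n=S(H+1)^2$, each target needs $O(n^2)$ programs in $O(An)$ variables. Algorithm 1 therefore runs in time polynomial in $S$, $A$ and $T$. (Rounding $g_J+b_k$ up to multiples of $1/T$ makes the coefficients rational and affects only absolute constants.)

**Parameter Tuning.** For ergodic MDPs we take

$$
B_r=B_c=2t_{\rm mix},\qquad\kappa=32\,t_{\rm mix}\sqrt{\iota SA},\qquad\epsilon=\min\{\gamma,\kappa/\sqrt T\},\qquad\theta=\tau-\epsilon.\tag{4}
$$

### 3.2 Guarantees and Analysis

**Theorem 1.** *In an ergodic CMDP, with probability at least $1-3\delta$, Algorithm 1 with the parameters (4) ensures*

$$
R_T\le\frac{2\kappa\sqrt T}{\gamma}=\tilde O\Big(\frac{t_{\rm mix}S\sqrt{AT}}{\gamma}\Big),\qquad C_T\le\frac{\kappa^2}{4\gamma}=\tilde O\Big(\frac{t_{\rm mix}^2S^2A}{\gamma}\Big).
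$$

Since $t_{\rm mix},t_{\rm hit}\ge1$, these bounds are dominated by the first regret term and the last violation term of (1), respectively.

We use two standard facts, both proved in Appendix A. Inside a sum over $t$, the index $k$ denotes the episode containing step $t$.

**Lemma 1.** *In any MDP, with probability at least $1-\delta$,*

$$
|\bar P_{k,s,a}f-P_{s,a}f|\le b_k(s,a)\qquad\text{for all }k,s,a\text{ and all }f\in[0,1]^{\mathcal S}.\tag{5}
$$

*Moreover, $\sum_tb_k(s_t,a_t)\le SAH+2\sqrt{\iota SAT}$ always holds.*

**Lemma 2.** *In an ergodic CMDP, for each $\epsilon\in[0,\gamma]$ there is a stationary policy $\pi$ with $J^{\pi,c}\le\tau-\epsilon$ and $J^{\pi,r}\ge J^\star-\epsilon/\gamma$, whose two bias functions have span at most $2t_{\rm mix}$.*

The core of the proof is the next lemma, which does not need ergodicity.

**Lemma 3.** *In any CMDP, let $\pi$ be a stationary policy with state-independent averages such that $J^{\pi,c}\le\theta$, $\mathrm{sp}(v^{\pi,r})\le B_r$ and $\mathrm{sp}(v^{\pi,c})\le B_c$. With probability at least $1-3\delta$, Algorithm 1 ensures*

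$$
\sum_{t=1}^T\big(J^{\pi,r}-r(s_t,a_t)\big)\le16B_r\sqrt{\iota SAT},\qquad\sum_{t=1}^T\big(c(s_t,a_t)-\theta\big)\le16B_c\sqrt{\iota SAT}.
$$

*Proof.* Both sums are at most $T$, so we may assume $T\ge SA$. Then $T/H\le\sqrt{SAT}$, and both $K$ and $SAH$ are at most $2\sqrt{SAT}$.

*Optimism.* Suppose that (5) holds. Define

$$
u(s)=\Big(\frac{v^{\pi,r}(s)-\min v^{\pi,r}}{B_r},\ \frac{\max v^{\pi,c}-v^{\pi,c}(s)}{B_c}\Big)\in[0,1]^2.
$$

Round $u(s)$ down to $\hat u(s)\in G^2$, and round $J^{\pi,r}$ down to $J\in G$. For all $s$ and $k$,

$$
\begin{aligned}
\hat u(s)\le u(s)&\le\sum_a\pi(a|s)\big(g_J(s,a)+P_{s,a}u\big)\\
&\le\sum_a\pi(a|s)\big(g_J(s,a)+\bar P_{k,s,a}\hat u+b_k(s,a)\big)+\frac1H.
\end{aligned}
$$

The second inequality follows from (2), $J\le J^{\pi,r}$ and $J^{\pi,c}\le\theta$. The third uses $u\le\hat u+1/H$ and (5). Thus the singletons $X_s=\{\hat u(s)\}$ form a self-generating menu for the target $J$. Hence Step 1 succeeds in every episode, and

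$$
J_k\ge J^{\pi,r}-1/H.\tag{6}
$$

*Telescoping.* Let $\mathbb E_t$ denote expectation given everything before $a_t$ is drawn. Set

$$
Y_t=g_{J_k}(s_t,a_t)+y_t+2b_k(s_t,a_t)\in[-1,4]^2,
$$

with $Y_t=0$ in episodes where Step 1 fails. Apply Hoeffding–Azuma (Lemma 4) to each coordinate. With probability at least $1-2e^{-32\iota/25}\ge1-2\delta$,

$$
\sum_t(\mathbb E_tY_t-Y_t)\le4\sqrt{\iota T}.
$$

Suppose that this and (5) both hold, which has probability at least $1-3\delta$.

The plan $(p,w)$ used at step $t$ gives $\mathbb E_ty_t=\sum_ap(a)P_{s_t,a}\bar w_a$. Since $\bar w_a$ takes values in $[0,1]^2$, (3) and (5) yield

$$
x_t\le\mathbb E_tY_t+1/H.
$$

Summing over $t$ and rearranging,

$$
-\sum_tg_{J_k}(s_t,a_t)\le\sum_t(y_t-x_t)+2\sum_tb_k(s_t,a_t)+4\sqrt{\iota T}+\frac TH.\tag{7}
$$

Within each episode, the first sum on the right telescopes to at most $1$ per coordinate, so in total it is at most $K$. By Lemma 1, $\sum_tb_k(s_t,a_t)\le4\sqrt{\iota SAT}$. Each coordinate of the right side is therefore at most $(2+8+4+1)\sqrt{\iota SAT}=15\sqrt{\iota SAT}$.

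The second coordinate of the left side is $\sum_t(c(s_t,a_t)-\theta)/B_c$, which proves the cost bound. The first is $\sum_t(J_k-r(s_t,a_t))/B_r$. By (6), replacing $J_k$ with $J^{\pi,r}$ increases it by at most $T/H\le\sqrt{\iota SAT}$, which proves the reward bound. ∎

*Proof of Theorem 1.* Apply Lemma 3 to the policy $\pi$ of Lemma 2. With the parameters (4), both of its bounds equal $\kappa\sqrt T$. For the regret, $\epsilon T\le\kappa\sqrt T$ and $\gamma\le1$ give

$$
R_T\le\frac{\epsilon T}{\gamma}+\kappa\sqrt T\le\frac{2\kappa\sqrt T}{\gamma}.
$$

For the constraint violation,

$$
C_T\le\kappa\sqrt T-\epsilon T=\max\{0,\ \kappa\sqrt T-\gamma T\}\le\frac{\kappa^2}{4\gamma}.\qquad∎
$$

The last display also shows that $C_T\le0$ on the same event once $T\ge\kappa^2/\gamma^2$.

## 4 Results for Weakly Communicating MDPs

An MDP is weakly communicating if the states that are not transient under every stationary policy all communicate under some stationary policy. We now drop ergodicity and the margin $\gamma$. As in Chen et al., the learner knows $\mathrm{sp}^\star_r=\mathrm{sp}(v^{\pi^\star,r})$ and $\mathrm{sp}^\star_c=\mathrm{sp}(v^{\pi^\star,c})$. In this generality, the existence of the benchmark $\pi^\star$ of Section 2 is an assumption, for their results and for ours (see Yu, Baek and Lee, 2026).

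**Theorem 2.** *With probability at least $1-3\delta$, Algorithm 1 with $\theta=\tau$, $B_r=1+\mathrm{sp}^\star_r$ and $B_c=1+\mathrm{sp}^\star_c$ ensures*

$$
R_T=\tilde O\big((1+\mathrm{sp}^\star_r)S\sqrt{AT}\big),\qquad C_T=\tilde O\big((1+\mathrm{sp}^\star_c)S\sqrt{AT}\big).
$$

*Proof.* Apply Lemma 3 to $\pi^\star$. ∎

These are the bounds of Theorem 3 of Chen et al., whose statement suppresses the additive $1$ that appears in its proof. They also imply the $\tilde O((1+\mathrm{sp}^\star)(S^2A)^{1/3}T^{2/3})$ bounds of Theorem 2 of that paper, because $R_T,C_T\le T$ and $\min\{T,S\sqrt{AT}\}\le(S^2A)^{1/3}T^{2/3}$.

We have not optimized the running time. As described, it is a larger polynomial than the $O(S^2AT^{5/2})$ of Yu, Bae and Lee (2026), and reducing it is a natural next question.

## References

- D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
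- M. Agarwal, Q. Bai and V. Aggarwal. Concave utility reinforcement learning with zero-constraint violations. *TMLR*, 2022. arXiv:2109.05439.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.
- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- N. Carrara, E. Leurent, R. Laroche, T. Urvoy, O.-A. Maillard and O. Pietquin. Budgeted reinforcement learning in continuous state space. arXiv:1903.01004, 2019.
- L. Chen, R. Jain and H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. *ICML*, 2022. arXiv:2202.00150.
- R. Fruit, M. Pirotta, A. Lazaric and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.
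- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.
- J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.
- C. Phelan and R. Townsend. Computing multi-period, information-constrained optima. *Review of Economic Studies*, 1991.
- D. Provodin, M. Kaptein and M. Pechenizkiy. Efficient exploration in average-reward constrained reinforcement learning: Achieving near-optimal regret with posterior sampling. *ICML*, 2024.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. Singh, A. Gupta and N. Shroff. Learning in Markov decision processes under constraints. arXiv preprint, 2020.
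- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
- K. Yu, S. Bae and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
- K. Yu, B. Baek and D. Lee. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586, 2026.

## A Omitted Details for Section 3

These arguments are known. The confidence bound follows Weissman et al. (2003), the mixture is that of Chen et al. (2022, Lemma 1), and a similar span bound appears in Wei et al. (2020, Lemma 14).

### A.1 Proof of Lemma 1

For each $(s,a)$, draw $T$ independent samples from $P_{s,a}$ in advance, and use the $j$-th sample at the $j$-th visit. Fix $n\le T$ and $U\subseteq\mathcal S$. By Lemma 4, the frequency of $U$ among the first $n$ samples falls below $P_{s,a}(U)-\sqrt{\iota/n}$ with probability at most $e^{-2\iota}$. A union bound over $(s,a,n,U)$ gives total failure probability at most $SAT\,2^Se^{-2\iota}\le\delta$.

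Taking complements gives the opposite inequality, and the bound $1$ is trivial. So (5) holds for all indicator functions. It then holds on their convex hull, which is $[0,1]^{\mathcal S}$.

For the second claim, the $j$-th visit to $(s,a)$ occurs in an episode with $N_k(s,a)\ge j-H$. A pair visited $n_{s,a}$ times in total therefore contributes at most

$$
H+\sum_{i=1}^{n_{s,a}}\sqrt{\iota/i}\le H+2\sqrt{\iota\,n_{s,a}}.
$$

Sum over all pairs, and use $\sum_{s,a}\sqrt{n_{s,a}}\le\sqrt{SAT}$. ∎

### A.2 Proof of Lemma 2

Let $\alpha=\epsilon/\gamma$, and define

$$
\mu(s,a)=(1-\alpha)\mu_{\pi^\star}(s)\pi^\star(a|s)+\alpha\mu_{\pi^0}(s)\pi^0(a|s).
$$

Set $\mu(s)=\sum_a\mu(s,a)>0$ and $\pi(a|s)=\mu(s,a)/\mu(s)$. By linearity, $\sum_{s,a}\mu(s,a)P_{s,a}(s')=\mu(s')$, so $\mu(\cdot)$ is the stationary distribution of $\pi$. Hence

$$
J^{\pi,c}\le(1-\alpha)\tau+\alpha c^0=\tau-\epsilon,\qquad J^{\pi,r}\ge(1-\alpha)J^\star\ge J^\star-\epsilon/\gamma.
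$$

It remains to bound the spans. For some $m\le t_{\rm mix}$, any two rows of $(P^\pi)^m$ are within $1/2$ in $\ell_1$. Since $|(p-p')f|\le\frac12\|p-p'\|_1\,\mathrm{sp}(f)$ for distributions $p,p'$, we get $\mathrm{sp}((P^\pi)^mf)\le\mathrm{sp}(f)/4$. Also, $\mathrm{sp}(P^\pi f)\le\mathrm{sp}(f)$.

For $d\in\{r,c\}$, put $d^\pi(s)=\sum_a\pi(a|s)d(s,a)$ and $f_i=(P^\pi)^id^\pi-J^{\pi,d}$. Each $f_i$ has mean zero under $\mu_\pi$, so

$$
\|f_i\|_\infty\le\mathrm{sp}(f_i)\le4^{-\lfloor i/m\rfloor}.
$$

Thus $v=\sum_{i\ge0}f_i$ converges and has span at most $4m/3\le2t_{\rm mix}$. It satisfies $v=d^\pi-J^{\pi,d}+P^\pi v$, which is (2). ∎

## B Concentration Inequalities

**Lemma 4** (Hoeffding, 1963; Azuma, 1967). *Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$ and take values in a fixed interval of length $L$. For every $z>0$,*

$$
\Pr\Big[\sum_{i=1}^n\big(\mathbb E[Z_i\mid\mathcal F_{i-1}]-Z_i\big)>z\Big]\le\exp\Big(-\frac{2z^2}{nL^2}\Big).
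$$
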